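# How Often Must the Source Look at Its Battery? Third-Order Asymptotics of AWGN Energy-Harvesting Channels with Long Energy Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additive white Gaussian noise (AWGN) energy-harvesting channel with an infinite battery when the source may look at the battery at most $K$ times per codeword, at adaptively chosen times. An attempt to spend energy that is not there counts as an error. The harvested energy is bounded, has mean $P$ and variance $\sigma^2>0$, and is constant on i.i.d. blocks of length $L$. We assume $\sqrt n\ll L\ll n$, where $n$ is the blocklength, and put $N=n/L$.

At every fixed error probability, the first two terms of the logarithm of the maximum code size do not depend on $K$. The third term is $-(1+o(1))\frac{\sigma^2L}{2(1+P)^2}\Pi$. We prove that $\Pi=\frac3{16}\ln^2N$ if $K=0$, and that $\Pi=\psi(K/\ln^2N)\ln N$ with an explicit function $\psi$ if $K\gg\ln N\ln\ln N$. This tradeoff has a sharp threshold: $\frac32\ln^2N$ looks attain the third-order term of continuous monitoring, and no smaller multiple of $\ln^2N$ does.

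## I. Introduction

An energy-harvesting (EH) source stores randomly arriving energy and spends it on channel inputs $X_1,\dots,X_n$. The destination observes $Y_k=X_k+Z_k$, where the $Z_k$ are i.i.d. standard normal, and it does not see the arrivals. In the block model of Fong, Tan and Özgür [1], every slot of the $t$-th block of $L$ slots brings energy $E_t$, where $E_1,E_2,\dots$ are i.i.d. with mean $P$. The battery is infinite and initially empty, so the inputs are feasible when
$$\sum_{i=1}^kX_i^2\le\sum_{i=1}^kE_{\lceil i/L\rceil}\qquad\text{for all }k\le n.\tag{1}$$

The two strategies in [1] lie at opposite extremes. Save-and-transmit fixes its codeword in advance and charges any violation of (1) to the error probability. Adaptive save-and-transmit chooses a new code in every block. A device that must wake a sensor to measure its charge operates between these extremes. We therefore ask how many looks at the battery a source needs, and what it loses by taking fewer.

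### A. Main Contribution

We answer this for bounded, nonconstant arrivals and $\sqrt n\ll L\ll n$, with violations of (1) counted as errors. Let $N=n/L$, let $\sigma^2=\operatorname{Var}E_1$, and measure third-order losses in units of $\sigma^2L/(2(1+P)^2)$ nats.

**Case (i): When the source never looks.** The smallest loss is asymptotic to $\frac3{16}\ln^2N$. In particular, a fixed codebook with a suitable power profile is already second-order optimal.

**Case (ii): When the source looks $K\gg\ln N\ln\ln N$ times.** The smallest loss is asymptotic to $\psi(K/\ln^2N)\ln N$. It behaves like $\frac{25}{72}\ln^3N/K$ while $K\ll\ln^2N$. It reaches $\ln N$ at $K=\frac32\ln^2N$, and further looks gain nothing at this order.

The optimal strategy is simple. At each look the source computes the constant power that would exhaust a fixed energy budget at the deadline. It backs off from this power in inverse proportion to its charge, and it sleeps for a time proportional to the square of its charge. The converse covers all codes, including those whose powers and look times depend on the message.

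### B. Related Work

Ozel and Ulukus [2] found the capacity $\mathrm C(P)=\frac12\ln(1+P)$ and introduced save-and-transmit. Finite-blocklength bounds appear in [3], [4] for $L=1$ and in [1], [5] for block arrivals. For $L=o(n)$ and error probability below $1/2$, the last two papers show that the backoff has order $\sqrt{Ln}$, with constants that do not match. The achievability proofs in [1], [3], [4] count an energy shortage as an error, as we do, whereas [5] tolerates some missing symbols.

Online power control with block arrivals and full battery knowledge is studied in [6]. The quadratic cost of small power adjustments is used in [7], and coarsely quantized battery knowledge is considered in [8]. Infrequent adaptation also arises in revenue management [9], and choosing the next observation time from the current state is known as self-triggered control [10]. We know of no earlier coding theorem that limits the number of battery observations.

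Two classical ideas guide our proofs: time inversion turns a Brownian bridge into a Brownian motion, and a drift $\nu/B$ produces a Bessel process [11]. The discrete form of the first is the martingale of sampling without replacement [12].

### C. Paper Outline

Section II gives the model and Section III the results. Section IV reduces the theorem to two lemmas on power control, which are proved in Sections V and VI. Section VII concludes.

### D. Notation

Logarithms are natural, $\ell\triangleq\ln N$, and $\Phi$ is the standard normal distribution function. The letters $c$ and $A$ denote positive constants. Constants may depend on the error probability, the arrival law and a small parameter $\delta$, except that the constant in $O(\delta)$ does not depend on $\delta$. Estimates hold for all sufficiently large $N$.

## II. The AWGN EH Channel with a Limited Number of Looks

### A. Problem formulation

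The energies $E_t\ge0$ are i.i.d. and bounded, with mean $P$ and variance $\sigma^2>0$. Before any slot of block $t$ the source may *look*, which reveals $E_1,\dots,E_t$. It learns nothing between looks. A *shortage* occurs if the symbols it requests violate (1).

### B. Standard definitions

**Definition 1.** An $(n,M,K)$-code consists of a uniform message on $\{1,\dots,M\}$, an encoder that looks at most $K$ times, and a decoder based on $Y^n$. The decision to look and the requested symbols are functions of the message and of what earlier looks revealed.

**Definition 2.** An error occurs if there is a shortage or the decoder is wrong. The largest $M$ with error probability at most $\varepsilon$ is $M^*_{n,\varepsilon}(K)$.

With unlimited looks the source can replace any unaffordable symbol by zero. Hence $M^*_{n,\varepsilon}(\infty)$ is the maximum code size in the model of [1].

## III. Main Results

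### A. The cost of a limited number of looks

For a function $f$ on $[0,1]$ write $\langle f\rangle=f(1)+\int_0^1f(s)\,ds$. For $\mu\ge0$ and $\kappa>0$ define
$$\nu(s)=\frac{1+\sqrt{1+\mu s}}2,\qquad G(\mu)=\frac{\langle\nu\rangle}2,\qquad \psi(\kappa)=\max_{\mu\ge0}\Big\{G(\mu)-\frac{\mu\kappa}8\Big\},\tag{2}$$
and let $\psi(\infty)=1$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $E_1$ be bounded with $\sigma^2>0$, and suppose that $L/\sqrt n\to\infty$ and $N=n/L\to\infty$. Then*
$$\ln M^*_{n,\varepsilon}(K)=n\mathrm C(P)+\frac{\sigma\sqrt{Ln}}{2(1+P)}\Phi^{-1}(\varepsilon)-(1+o(1))\frac{\sigma^2L}{2(1+P)^2}\,\Pi,\tag{3}$$
*where*

*(i) $\Pi=\frac3{16}\ln^2N$ if $K=0$;*

*(ii) $\Pi=\psi(K/\ln^2N)\ln N$ if $K/(\ln N\ln\ln N)\to\infty$, which includes $K=\infty$.*

The next proposition is proved in Appendix A.

**Proposition 1.** *Let $\bar\nu=\nu(1)$ and $H(\mu)=\langle s/(2\nu-1)\rangle$. Then $H$ decreases continuously from $3/2$ to $0$, and*
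$$\psi(H(\mu))=\frac12\Big\langle\frac{\nu^2}{2\nu-1}\Big\rangle\in\Big[\frac{\bar\nu}4,\bar\nu\Big],\qquad \frac1{2\bar\nu}\le H(\mu)\le\frac5{3\bar\nu},\qquad \frac{\mu H(\mu)}8\le\psi(H(\mu)).\tag{4}$$
*The function $\psi$ decreases strictly on $(0,3/2]$ and equals $1$ on $[3/2,\infty]$. The product $\kappa\psi(\kappa)$ is nondecreasing and tends to $25/72$ as $\kappa\to0$.*

Since $M^*_{n,\varepsilon}(K)$ is nondecreasing in $K$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\ln M^*_{n,\varepsilon}(\infty)-\ln M^*_{n,\varepsilon}(K)=o(L\ln N)\quad\Longleftrightarrow\quad\liminf\frac K{\ln^2N}\ge\frac32 .$$
*If $\ln N\ln\ln N\ll K\ll\ln^2N$, then (3) holds with $\Pi=\frac{25}{72}\ln^3N/K$.*

### B. Remarks on Theorem 1

**Remark 1.** The constant $3/2$ has the following heuristic explanation. With $\tau$ blocks left, a source that sees normalized charge $B$ can safely sleep for about $B^2/\ln\tau$ blocks. The cheapest way to keep the charge positive is the drift $1/B$, and it uses about $\ln\tau$ looks per unit of logarithmic time. Summing over the time scales gives $\ln^2N$ looks near the start of the codeword and $\frac12\ln^2N$ near its end. A source with fewer looks must keep a larger reserve, which it does with a drift $\nu/B$, $\nu>1$.

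**Remark 2.** The second term of (3) matches the limit of the non-asymptotic converse in [1, Sec. IV]. The constant $V_\varepsilon^+$ printed in [1, Th. 1] differs from that limit: it has $2P^2+\mathbb E[E_1^2]$ where $\sigma^2$ should appear.

## IV. Proof of Theorem 1

The code size is nondecreasing in $n$, so rounding $n$ to a multiple of $L$ affects (3) by $O(L)$. We therefore take $N$ to be an integer. Write $E_t=P+\sigma\xi_t$, and let $P+\sigma u_t$ be the average power requested in block $t$. Define
$$S_t=\sum_{i\le t}\xi_i,\quad U_t=\sum_{i\le t}u_i,\quad B_t=S_t-U_t,\quad g=\frac\sigma{1+P},\quad h(u)=\frac{\ln(1+gu)}g .$$
Then $h(u)=u-\frac g2u^2+O(|u|^3)$ near zero, and
$$L\sum_{t}\mathrm C(P+\sigma u_t)=n\mathrm C(P)+\frac{Lg}2\sum_{t}h(u_t).\tag{5}$$

A *$K$-look policy* acts at time $0$ and at up to $K$ later times. When it acts at time $t$, it knows $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. It then chooses the next time $t'$ and the values $u_{t+1},\dots,u_{t'}\ge-P/\sigma$. It *reaches $r$ with slack $c_0$* if $B_t\ge-c_0$ for all $t\le N$ and $\sum_th(u_t)\ge r$. A block with $u_t=-P/\sigma$ is *silent*, and $B$ cannot decrease in such a block.

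The following reduction is proved in Appendix B.

**Lemma 1.** *There are constants $A,c_0$ such that the following statements hold with $\Delta=A(N\ln n+\sqrt{n\ln n})$.*

*(a) If a $K$-look policy with all $u_t\le1$ reaches $r$ with slack $0$ with probability at least $1-\varepsilon+2/n$, then $\ln M^*_{n,\varepsilon}(K)\ge n\mathrm C(P)+Lgr/2-\Delta$.*

*(b) If $\ln M^*_{n,\varepsilon}(K)\ge n\mathrm C(P)+Lgr/2+\Delta$, then some $K$-look policy reaches $r$ with slack $c_0$ with probability at least $1-\varepsilon-2/n$.*

Let $x=\sqrt N\,\Phi^{-1}(\varepsilon)$. In the next two lemmas, $K$ and $\Pi$ are as in either case of Theorem 1, $\eta\in(0,1)$ is fixed, and $N$ is large.

**Lemma 2.** *Some $K$-look policy with all $u_t\le1$ reaches $x-(1+\eta)g\Pi$ with slack $0$ with probability at least $1-\varepsilon+N^{-1/2}$.*

**Lemma 3.** *For fixed $c_0$, every $K$-look policy reaches $x-(1-\eta)g\Pi$ with slack $c_0$ with probability less than $1-\varepsilon-N^{-1/2}$.*

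*Proof of Theorem 1.* We have $\Pi\ge\ell$ and $2/n\le N^{-1/2}$. Also $\Delta=o(L\ell)$, as one sees by treating $N\ge n^{1/4}$ and $N<n^{1/4}$ separately. Combine the three lemmas and let $\eta\to0$. ∎

## V. Proof of Lemma 2 via a Self-Triggered Strategy

### A. Prerequisites

The Berry–Esseen theorem gives $\Pr\{w\le S_k\le w+l\}\le A(l+1)/\sqrt k$. It also gives, for $|w|\le\ell^3$,
$$\Pr\{S_N\ge x+w\}=1-\varepsilon-\frac{\Phi'(\Phi^{-1}(\varepsilon))\,w+O(1)}{\sqrt N}.\tag{6}$$

**Inverting Time.** Fix a deterministic *budget* $\Gamma$. For $t<N$ put
$$\tau_t=N-t,\quad\theta_t=\frac1{\tau_t},\quad a_t=\frac{\Gamma-U_t}{\tau_t},\quad m_t=\frac{S_N-S_t}{\tau_t},\quad y=S_N-\Gamma .$$
Direct calculation gives $u_t=a_{t-1}-\tau_t(a_t-a_{t-1})$ and
$$\beta_t\triangleq B_t/\tau_t=a_t-m_t+y\theta_t,\tag{7}$$
$$\sum_{t'<t\le t''}u_t^2+\tau_{t''}a_{t''}^2=\tau_{t'}a_{t'}^2+\sum_{t'<t\le t''}\frac{(a_t-a_{t-1})^2}{\theta_t-\theta_{t-1}}.\tag{8}$$
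We call the last sum the *action* of $a$.

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the multiset $\{\xi_1,\dots,\xi_N\}$. Note that $y$ is $\mathcal G_0$-measurable. Let $v_t$ be the empirical variance of $\xi_{t+1},\dots,\xi_N$. By exchangeability, $m_t$ is a $\mathcal G_t$-martingale. Its increment $m_{t+1}-m_t=(m_t-\xi_{t+1})/\tau_{t+1}$ has conditional variance $v_t/\tau_{t+1}^2$.

Let $t'<t''$ and $d=\theta_{t''}-\theta_{t'}$. The variance formula for sampling without replacement and Azuma's inequality give
$$\operatorname{Var}(m_{t''}\mid\mathcal G_{t'})=\frac{\tau_{t'}\,v_{t'}\,d}{\tau_{t'}-1},\qquad \Pr\Big\{\max_{t'\le t\le t''}|m_t-m_{t'}|\ge w\sqrt d\ \Big|\ \mathcal G_{t'}\Big\}\le2e^{-cw^2}.\tag{9}$$

Let $\mathcal T$ be the event that

- $|v_t-1|\le\ell^{-1/4}$ whenever $\tau_t\ge\ell^2$, and
- $|S_{t''}-S_{t'}|\le A\sqrt{(t''-t')\ell}$ for all $t'<t''$.

For large $A$, Hoeffding's inequality gives $\Pr\{\mathcal T^c\}\le N^{-2}$. On $\mathcal T$ we have $|m_t|\le A\sqrt{\ell/\tau_t}$.

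**Bounding Downward Excursions.** Define
$$z(R)^2=(1+\delta)\ln R+(\ln\ell)^2 .$$
A *test* consists of a stopping time $t'$ and $\mathcal F_{t'}$-measurable quantities $t''\in(t',N)$ and $R\in[1,N]$. With $d=\theta_{t''}-\theta_{t'}$, we require $\tau_{t''}\sqrt d\ge z(R)\ln\ell$ and $\tau_{t''}\ge\min\{R,\ell^2\}$. The test *fires* if $\mathcal T$ holds, $0\le y\le4\ell\sqrt R$, and
$$\max_{t'\le t\le t''}(m_t-m_{t'})\ge z(R)\sqrt d .$$

**Lemma 4.** *The probability that any one of $\ell^3$ given tests fires is $o(N^{-1/2})$.*

*Proof.* Freedman's inequality [13] states that a martingale with increments at most $b$ reaches $\lambda$, with predictable quadratic variation at most $V$, with probability at most $\exp(-\lambda^2/(2V+2b\lambda))$.

If $\tau_{t''}\ge\ell^2$, it applies on $\mathcal T$ with $V=(1+o(1))d$, $\lambda=z(R)\sqrt d$ and $b\lambda=o(d)$. If $\tau_{t''}<\ell^2$, then $R<\ell^2$ and we use (9) instead. In both cases the conditional firing probability given $\mathcal G_{t'}$ is at most
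$$R^{-1/2}e^{-c(\ln\ell)^2}\mathbf 1\{0\le y\le4\ell\sqrt R\}\le\frac{5\ell\,e^{-c(\ln\ell)^2}}{1+y}\mathbf 1\{y\ge0\}.$$
Since $\mathbb E[\mathbf 1\{y\ge0\}/(1+y)]=O(\ell/\sqrt N)$, a union bound completes the proof. ∎

### B. Transmitting without looking

**Lemma 5.** *Let $t_0$ be a stopping time with $\tau\triangleq\tau_{t_0}\ge e^{\ell^{1/3}}$ and $|a_{t_0}|\le2\ell/\sqrt\tau$. There is a continuation that needs no further look and satisfies*
$$\sum_{t>t_0}h(u_t)\ge\Gamma-U_{t_0}-(1+o(1))\frac g2\tau a_{t_0}^2-\Big(\frac3{16}+O(\delta)\Big)g\ln^2\tau .$$
*Moreover, the event $\{y\ge0,\ B_{t_0}\ge0,\ \min_{t>t_0}B_t<0\}$ has probability $o(N^{-1/2})$.*

*Proof.* Let $T=\lceil\ln^{3/2}\tau\rceil$ and
$$D_t=(1+\delta)z(\tau_t)\,\tau_t\sqrt{\theta_t-\theta_{t_0}}=(1+\delta)z(\tau_t)\sqrt{(t-t_0)\tau_t/\tau}.$$
The first $T$ and the last $T$ of the remaining blocks are silent. In the other blocks, which we call active, put $u_t=a_{t_0}-(D_t-D_{t-1})$. For active $t$, differentiation gives
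$$(D_t-D_{t-1})^2\le(1+O(\delta))\frac{z(\tau_t)^2}4\Big(\frac1{t-t_0}+\frac1{\tau_t}\Big)=o(1).$$
These squares sum to at most $(\frac14+\frac18+O(\delta))\ln^2\tau$. At both ends of the active period $D_t=o(T)$, and the silent blocks cost $O(T)=o(\ln^2\tau)$. Expanding $h$ gives the first claim.

The initial silence saves more than $D_{t_0+T}+T|a_{t_0}|$. Hence $a_t\ge a_{t_0}+D_t\theta_t$ for active $t$. Suppose $y\ge0$ and $B_{t_0}\ge0$. The battery can first become negative only at an active $t$. On $\mathcal T$, (7) then gives
$$m_t-m_{t_0}>(1+\delta)z(\tau_t)\sqrt{\theta_t-\theta_{t_0}},\qquad y\le3\ell\sqrt{\tau_t}.$$

Divide the active times into $O(\ell)$ groups on each of which $\theta_t-\theta_{t_0}$ varies by a factor of at most $1+\delta$. A group with last time $t''$ defines a test $(t_0,t'',\tau_{t''})$, because $\tau_{t''}\sqrt d\ge\sqrt{T/2}\ge z(\tau_{t''})\ln\ell$. One of these tests must fire, so Lemma 4 applies. ∎

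### C. Proof of Lemma 2

Put $\Gamma=x-\sqrt\ell$. By (6), $\Pr\{y\ge0\}\ge1-\varepsilon+2N^{-1/2}$. It therefore suffices to construct, for small $\delta$, a policy with two properties:

- $\sum_th(u_t)\ge\Gamma-(1+O(\delta))g\Pi$ always;
- $\Pr\{y\ge0,\ \min_tB_t<0\}=o(N^{-1/2})$.

For $K=0$, Lemma 5 with $t_0=0$ gives such a policy.

In case (ii), let $\kappa=K/\ell^2$ and let $1/\delta$ be an integer. Choose $\mu$ so that $H(\mu)=\min\{\kappa,3/2\}/(1+A_1\delta)$, where $A_1$ is a large constant independent of $\delta$. Proposition 1 gives $\psi(H(\mu))\le(1+A_1\delta)\psi(\kappa)$ and $\bar\nu=o(\ell)$.

**Constructing the Policy.** The source is silent for $T_0=\lceil\bar\nu\ell^{3/4}\rceil$ blocks and then looks. At each look, let $\beta=\beta_t$, and let $\bar\beta$ be the largest such value seen so far. The source is in *stage* $0$ if $\bar\beta<N^{-1+\delta}$. It is in stage $i\ge1$ if $N^{-1+i\delta}\le\bar\beta<N^{-1+(i+1)\delta}$.

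For $1\le i<1/\delta$ define
$$s_i=\min\{1,2(1-i\delta)\},\quad\nu_i=\nu(s_i),\quad R_i=N^{\min\{1,s_i+\delta\}},\quad z_i=z(R_i).$$
For stage $0$ put $\nu_0=100\bar\nu$, $R_0=N$ and $z_0^2=A_0\ell$, where $A_0$ satisfies $cA_0\ge2$ for the constant $c$ in (9). Stage $i$ has the quota
$$J_i=\Big\lceil(1+3\delta)\,\frac{\delta\ell\,z_i^2}{\nu_i-1/2}\Big\rceil .$$

At each look the first applicable rule below is used.

1. If $\beta\ge e^{-\ell^{1/3}}$, *finish* when $\tau_t\le e^{3\ell^{1/3}}$ and *abort* otherwise.
2. *Abort* if $\tau_t>R_i$ or if $J_i$ steps have already been made in stage $i$. Also abort if $i=0$ and $B_t<\bar\nu\ell^{2/3}$, or if $i\ge1$ and $\beta<\bar\beta\ell^{-20}$.
3. Otherwise make a *step*. Schedule the next look at the largest $t'$ with $\theta_{t'}-\theta_t\le\beta^2/z_i^2$. Until then, increase $a$ at rate $\nu_i/\beta$ per unit of $\theta$.

To finish is to apply Lemma 5 with budget $\Gamma$. To abort is to apply it with budget $\Gamma+\ell^3$.

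**Counting the Looks and the Loss.** A step has action at most $\nu_i^2/z_i^2$. For monotone $f\ge0$ we have $\delta\sum_{i\ge1}f(s_i)=\frac12\langle f\rangle+O(\delta)\max f$. Also $z_i^2=(s_i+O(\delta))\ell$ and $2\nu_i-1\ge\bar\nu\sqrt{s_i}$ for $i\ge1$. With (4), these facts give, uniformly in $\mu$,
$$1+\sum_iJ_i\le(1+O(\delta))H(\mu)\ell^2,\qquad\sum_i\frac{J_i\nu_i^2}{z_i^2}\le(2+O(\delta))\,\psi(H(\mu))\,\ell.\tag{10}$$
Stage $0$ contributes only to the $O(\delta)$ terms. If $A_1$ is large enough, there are at most $K$ looks. By (8), $|a_t|\le\ell/\sqrt{\tau_t}$ until the source finishes or aborts.

Every step satisfies $\theta_{t'}\le\theta_{T_0}+\bar\beta^2\ell^2$, where $\bar\beta<e^{-\ell^{1/3}}$ is the value at the start of the step. Consequently $\tau_{t'}\ge e^{\ell^{1/3}}$, so the hypotheses of Lemma 5 hold whenever it is used. Together with rule 2, the same inequality shows that

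- in stage $0$, $\tau_{t'}\sim N$ and $\beta\tau_{t'}\ge\bar\nu\ell^{2/3}/2$;
- in later stages, $\beta\tau_{t'}\ge\ell^{10}$.

It follows that $\theta_{t'}-\theta_t=(1-o(1))\beta^2/z_i^2$. It also follows that the controls $u_{k+1}=a_k-\nu_i/(\beta\tau_k)$ are $o(1)$.

If the source finishes, then (8), (10) and Lemma 5 give
$$\sum_th(u_t)\ge\Gamma-(1+O(\delta))g\Pi-O(T_0+\ell^{2/3}),$$
and the last term is $o(\Pi)$. If it aborts, the sum is at least $\Gamma+\ell^3-O(\ell^2)$. This proves the first property.

**Calculating the Probability of a Shortage.** Let $y\ge0$. By (7), a shortage during a step from $t$ to $t'$ requires $\max_{t\le k\le t'}(m_k-m_t)>\beta$.

In stage $0$, (9) bounds the probability of this by $2N^{-2}$ per step. In stage $i\ge1$, a shortage on $\mathcal T$ also forces $y\le2\ell\sqrt{R_i}$, so the test $(t,t',R_i)$ fires. Lemma 4 therefore covers all these steps.

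Lemma 5 covers a shortage after finishing. It also covers a shortage after aborting when $y\ge\ell^3$. It remains to show that
$$\Pr\{\text{abort},\ 0\le y\le\ell^3\}=o(N^{-1/2}).\tag{11}$$

**Calculating the Probability of Aborting.** On $\mathcal T\cap\{0\le y\le\ell^3\}$, (7) gives $\beta_t\le3\ell/\sqrt{\tau_t}$ at every look. This excludes an abort under rule 1. Applied at the first look of stage $i$, it also excludes $\tau_t>R_i$.

The event $\{B_{T_0}<PT_0/(2\sigma),\ 0\le y\le\ell^3\}$ has probability $O(e^{-cT_0}\ell^3/\sqrt N)$, by independence of the later arrivals. We discard it and condition on $\mathcal G_0$, with $0\le y\le\ell^3$.

For a step put $q=(\theta_{t'}-\theta_t)/\beta^2\sim z_i^{-2}$ and $W=-(m_{t'}-m_t)/\beta$. By (7),
$$\beta_{t'}/\beta\ge1+\nu_iq+W .$$
Kill the process at a look with $|v_t-1|>\ell^{-1/4}$, or after a step with $|W|>1/2$. The first possibility lies in $\mathcal T^c$. By (9), the second has conditional probability $O(\ell^2e^{-c\ell})$.

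Before killing, (9) shows that $W$ has conditional mean $0$, variance $(1+o(1))q$ and third absolute moment $O(q^{3/2})$. Since $\nu_iq\to0$, Taylor's theorem gives, for each fixed $\alpha>0$,
$$\mathbb E\big[(\beta_{t'}/\beta)^{-\alpha};\,|W|\le\tfrac12\bigm|\mathcal G_t\big]\le1-\alpha q\Big((1-o(1))\nu_i-\frac{1+\alpha}2\Big).\tag{12}$$
We apply (12) three times to the killed process.

- *Quotas.* Take $\alpha=\delta$. An abort at the quota means that $\beta$ has grown by a factor less than $N^\delta$ in $J_i$ steps. By Markov's inequality, the probability of this is at most $N^{\delta^2(1-(1-\delta)(1+3\delta)+o(1))}\le N^{-c}$.
- *Falls in stages $i\ge1$.* Take $\alpha=1/2$, so that $\beta^{-1/2}$ is a supermartingale. From any look, the probability of a later fall by a factor $\ell^{20}$ is at most $\ell^{-10}$. There are $O(\ell^2)$ looks.
- *Falls in stage $0$.* Take $\alpha=100$. An abort requires a fall by a factor $c\ell^{1/12}$, which has probability $O(\ell^{-8})$.

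Multiplying by $\Pr\{0\le y\le\ell^3\}=O(\ell^3/\sqrt N)$ proves (11), and with it Lemma 2. ∎

## VI. Proof of Lemma 3 via a Pathwise Inequality

### A. Prerequisites

The moderate deviation principle [14, Th. 3.7.1] states that $\ln\Pr\{\pm S_k\ge w\sqrt k\}\sim-w^2/2$ when $w\to\infty$ and $w=o(\sqrt k)$. Combined with Hoeffding's inequality, it gives
$$\Pr\{(w+2)\sqrt k\le\pm S_k\le A\sqrt{k\ell}\}\ge e^{-w^2/2}N^{-o(1)},\tag{13}$$
uniformly for $k\ge N^{\delta/4}$ and $0\le w\le\sqrt\ell$.

Let $r=x-(1-\eta)g\Pi$, and let $\mathcal S$ be the event that the policy reaches $r$ with slack $c_0$. Suppose, for a contradiction, that $\Pr\{\mathcal S\}\ge1-\varepsilon-N^{-1/2}$ along a sequence of values of $N$. Put $\Gamma=r-c_0$ and $y=S_N-\Gamma$. On $\mathcal S$,
$$0\le\sum_t\big(u_t-h(u_t)\big)\le y,\qquad 0\le U_N-\Gamma\le y+c_0 .$$
Let $\mathcal I=\{0\le y\le(1-\eta/2)g\Pi\}$. By (6),
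$$\Pr\{\mathcal S^c,\ y\ge0\}\le\frac{A\Pi}{\sqrt N},\qquad\Pr\{\mathcal S\cap\mathcal I\}\ge\frac{c\Pi}{\sqrt N}.\tag{14}$$

Choose $u_0>0$ so that $u-h(u)\ge(1-\delta)gu^2/2$ for $|u|\le u_0$. By convexity, $u-h(u)\ge c|u|$ for $|u|>u_0$. Let $\bar u_t=u_t\mathbf 1\{|u_t|\le u_0\}$, with partial sums $\bar U_t$. On $\mathcal S\cap\mathcal I$,
$$\sum_t\bar u_t^2\le\frac{2-\eta}{1-\delta}\,\Pi,\qquad\max_t|\bar U_t-U_t|+|\bar U_N-\Gamma|=O(\Pi).\tag{15}$$

### B. When the source never looks

The controls are now deterministic, so they satisfy (15). We claim that for $N^\delta\le k\le N^{1-\delta}$,
$$-U_k\ge\sqrt{(1-\delta)k\ell},\qquad\Gamma-U_{N-k}\ge w_k\triangleq\sqrt{(1-\delta)k\ln k}.\tag{16}$$

Suppose the first inequality fails. By (13), the event $-A\sqrt{k\ell}\le S_k<U_k-c_0$ has probability at least $N^{-(1-\delta)/2-o(1)}$. This event implies $\mathcal S^c$. Given it, $y\ge0$ has probability at least $c$ by the central limit theorem. This contradicts (14).

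Suppose the second inequality fails. By the Berry–Esseen theorem, $S_{N-k}$ lies in $[\Gamma-w_k-2\sqrt k,\ \Gamma-w_k-\sqrt k]$ with probability at least $c\sqrt{k/N}$. This event implies $\mathcal S^c$. Given it, $y\ge0$ has probability at least $k^{-(1-\delta)/2}N^{-o(1)}$ by (13). This again contradicts (14).

Hardy's inequality states that $\sum_k(k^{-1}\sum_{i\le k}f_i)^2\le4\sum_kf_k^2$. Apply it to the first half of $\bar u$ and to the reversed second half. By (15) and (16),
$$\sum_t\bar u_t^2\ge\frac{1-O(\delta)}4\sum_{N^\delta\le k\le N^{1-\delta}}\frac{\ell+\ln k}k=\Big(\frac38-O(\delta)\Big)\ell^2=(2-O(\delta))\Pi .$$
For small $\delta$ this contradicts (15).

### C. When the source looks $K\gg\ell\ln\ell$ times

Let $\mu$ attain the maximum in (2) for $\kappa=K/\ell^2$, with $\mu=0$ if $\kappa\ge3/2$. By Proposition 1, $\Pi$ has the same order as $\bar\nu\ell$, and $\bar\nu=o(\ell/\ln\ell)$. Call an event *negligible* if its probability is $o(\Pi/\sqrt N)$. We will show that $\mathcal S\cap\mathcal I$ is negligible, which contradicts (14).

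Consider the look times between $\lceil N^\delta\rceil$ and $N-\lceil N^\delta\rceil$. Add $O(\ell\ln\ell)=o(K)$ deterministic times, including both endpoints, so that the resulting times $t_0<\dots<t_J$ satisfy
$$k_j\triangleq t_{j+1}-t_j\le\min\{t_j,\tau_{t_j}\}/\ln\ell .$$
Then $J\le(1+o(1))K$, and both $t_{j+1}$ and $U_{t_{j+1}}$ are $\mathcal F_{t_j}$-measurable. Put $\zeta_j^2=(1-\delta)\ln\tau_{t_j}$.

**Showing That a Long Sleep Needs a Large Reserve.** We claim that on $\mathcal I$, outside a negligible event,
$$S_{t_j}-U_{t_{j+1}}\ge\zeta_j\sqrt{k_j}\qquad\text{whenever }k_j\ge N^{\delta/4}.\tag{17}$$

First, we may assume that $|\Gamma-S_t|\le\ell^{1/3}\sqrt{\tau_t}$ for $t_0\le t\le t_J$. On $\mathcal I$, a violation requires one of two events:

- $|S_t|\ge\frac12\ell^{1/3}\sqrt N$ for some $t<N/2$;
- $|S_N-S_t|\ge\frac12\ell^{1/3}\sqrt{\tau_t}$ for some $t\ge N/2$.

Each has probability $o(1)$, by Hoeffding's maximal inequality on dyadic ranges. Each depends on only half of the arrivals. Given that half, $\mathcal I$ has probability $O(\Pi/\sqrt N)$.

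Now consider the first $j$ at which $|\Gamma-S_{t_j}|\le\ell^{1/3}\sqrt{\tau_{t_j}}$ and (17) fails, and condition on $\mathcal F_{t_j}$. By (13), with probability at least $\tau_{t_j}^{-(1-\delta)/2}N^{-o(1)}$, the walk falls by an amount between $(\zeta_j+2)\sqrt{k_j}$ and $A\sqrt{k_j\ell}$ during the next $k_j$ blocks. This implies $\mathcal S^c$.

After such a fall, the rise needed for $y\ge0$ is $o(\sqrt{\tau_{t_j}\ell})$, so it has probability $N^{-o(1)}$. On the other hand, $\Pr\{\mathcal I\mid\mathcal F_{t_j}\}\le A\Pi/\sqrt{\tau_{t_j}}$. Since $\tau_{t_j}\ge N^\delta$, we obtain
$$\Pr\{\mathcal I\mid\mathcal F_{t_j}\}\le N^{-\delta^2/3}\Pr\{\mathcal S^c,\ y\ge0\mid\mathcal F_{t_j}\}.$$
Taking expectations and using (14) proves the claim.

**Padding the Battery.** From now on, work on the part of $\mathcal S\cap\mathcal I\cap\mathcal T$ on which (17) holds. Define $a_t$ using $\bar U_t$ in place of $U_t$, and let $\rho_t=\sqrt{\theta_t-\theta_0}$. Put
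$$p_j=a_{t_j}+\delta\rho_{t_j}-m_{t_j},\qquad b_j=a_{t_{j+1}}+\delta\rho_{t_{j+1}}-m_{t_j},$$
$$d_j=\theta_{t_{j+1}}-\theta_{t_j},\qquad q_j=d_j/b_j^2,\qquad e_j=(b_j-p_j)^2/d_j .$$
Thus $p_j$ is a padded version of $\beta_{t_j}$, and $b_j$ is the conditional mean of $p_{j+1}$ given $\mathcal G_{t_j}$.

By (15) and the Cauchy–Schwarz inequality, $\tau_{t_J}a_{t_J}^2\le\sum_{t>t_J}\bar u_t^2+o(1)$. So (8) bounds the action of $a$ up to time $t_J$ by $\sum_t\bar u_t^2+o(1)$. Also $\sum_j(\rho_{t_{j+1}}-\rho_{t_j})^2/d_j\le\ell$. The Cauchy–Schwarz and Minkowski inequalities now give
$$\sum_je_j\le(2-\eta+O(\delta))\,\Pi.\tag{18}$$

For $t_0\le t\le t_J$ we have $\tau_t\rho_t\ge N^{\delta/2}/2$. By (15),
$$\tau_{t_j}p_j=B_{t_j}+\delta\tau_{t_j}\rho_{t_j}+O(\Pi),$$
$$\tau_{t_{j+1}}b_j=(S_{t_j}-U_{t_{j+1}})+k_jm_{t_j}+\delta\tau_{t_{j+1}}\rho_{t_{j+1}}+O(\Pi).$$

If $k_j\ge N^{\delta/4}$, use (17) and $k_j|m_{t_j}|=o(\zeta_j\sqrt{k_j})$. Otherwise the first two terms in the second line sum to at least $-O(N^{\delta/4})$, and the padding dominates. In either case,
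$$p_j\ge\frac\delta2\rho_{t_j},\qquad b_j\ge\frac\delta2\rho_{t_{j+1}},\qquad q_j\le\frac{1+o(1)}{\zeta_j^2},\qquad\sum_jq_j\le\frac{8\ell}{\delta^2}.\tag{19}$$
The last bound follows from the second, because $d_j=\rho_{t_{j+1}}^2-\rho_{t_j}^2$.

In the other direction, $|a_t-a_0|=O(\sqrt\Pi\,\rho_t)$ by the bound on the action, and $|m_t-m_0|=O(\sqrt\ell\,\rho_t)$ on $\mathcal T$. Moreover, $|a_0-m_0|=y/N=o(\rho_t)$. Hence
$$p_j,\ b_j\le\ell\rho_{t_j}.\tag{20}$$

**Bounding the Growth of the Battery.** Let $\nu_j=\nu(\ln\tau_{t_j}/\ell)$, and write $p_{j+1}=b_j(1+W_j)$ with $W_j=-(m_{t_{j+1}}-m_{t_j})/b_j$. We bound separately the growth due to the control and the growth due to the arrivals.

For the control, note that $(1-p_j/b_j)^2=e_jq_j$, and that $p_j/b_j\ge\delta/(2\ell)$ by (19) and (20). Therefore
$$\ln(b_j/p_j)\le\sqrt{e_jq_j}+Ae_jq_j\ln\ell .$$
By (18) and (19), the last terms, weighted by $\nu_j$, sum to $O(\bar\nu\Pi\ln\ell/\ell)=o(\Pi)$.

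For the arrivals, use $\ln(1+W)\le W-W^2/2+W^3/3$. Stop the sum over $j$ before the first index at which one of the following $\mathcal G_{t_j}$-measurable conditions fails:
$$b_j>0,\qquad q_j\le2/\zeta_j^2,\qquad\sum_{i\le j}q_i\le8\ell/\delta^2,\qquad|v_{t_j}-1|\le\ell^{-1/4}.$$
None of them fails on the event under consideration. Before stopping, (9) shows that the cubic polynomial in $W_j$ has conditional mean $-(1+o(1))q_j/2$ and conditional variance $O(q_j)$.

Apply Chebyshev's inequality conditionally on $\mathcal G_0$. The centered weighted sum exceeds $\bar\nu\ell^{3/4}$ with conditional probability $O(\ell^{-1/2})$. Since $\mathcal I\in\mathcal G_0$, the intersection of this event with $\mathcal I$ is negligible. Outside it,
$$\sum_j\nu_j\ln\frac{p_{j+1}}{p_j}\le\sum_j\Big(\nu_j\sqrt{e_jq_j}-\frac{\nu_jq_j}2\Big)+o(\Pi)\le\frac12\sum_je_j+\sum_j\frac{\nu_j(\nu_j-1)}2q_j+o(\Pi).\tag{21}$$

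**Charging Each Look.** The definition of $\nu$ gives $\nu(s)(\nu(s)-1)=\mu s/4$. By (19), every term of the last sum in (21) is therefore at most $(1+O(\delta))\mu/(8\ell)$. There are at most $(1+o(1))K$ terms, and the sum vanishes if $\mu=0$. By (18) and (4), the right side of (21) is at most
$$\Big(1-\frac\eta2+O(\delta)\Big)\Pi+\frac{\mu\kappa}8\,\ell,$$
where $\mu\kappa$ is read as zero when $\mu=0$.

For the left side, (19) and (20) give $\ln p_j=\ln\rho_{t_j}+O(\ln\ell)$. The weights $\nu_j$ are monotone, so summation by parts lets us replace $p_j$ by $\rho_{t_j}$ at a cost $O(\bar\nu\ln\ell)=o(\Pi)$. Since $2\ln\rho_t=\ln t-\ln\tau_t-\ell$, the left side is at least
$$\frac\ell2\Big((1-\delta)\nu(1)+\int_\delta^1\nu(s)\,ds\Big)-o(\Pi)\ge G(\mu)\ell-O(\delta)\Pi .$$

Combining the two bounds yields
$$\Pi=\Big(G(\mu)-\frac{\mu\kappa}8\Big)\ell\le\Big(1-\frac\eta2+O(\delta)\Big)\Pi,$$
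which is impossible for small $\delta$. Hence $\mathcal S\cap\mathcal I$ is negligible, and Lemma 3 follows. ∎

## VII. Concluding Remarks and Future Work

For bounded arrivals and $\sqrt n\ll L\ll n$, looking at the battery first matters in the third-order term. A source that never looks loses an amount of order $L\ln^2N$. With $\frac32\ln^2N$ well-timed looks, the loss falls to that of continuous monitoring, which has order $L\ln N$.

Three questions remain. For $1\le K=O(\ln N\ln\ln N)$ we have only the bounds that follow from monotonicity in $K$. For $L=O(\sqrt n)$, Lemma 1 is too coarse, because the channel noise must be analyzed together with the arrivals. Finally, the constants may change if a shortage merely suppresses some symbols instead of causing an error.

## Appendix A. Proof of Proposition 1

The function $G$ is strictly concave, with $8G'=H$, $G(0)=1$ and $H(0)=3/2$. So the maximizer in (2) is $\mu=0$ for $\kappa\ge3/2$. For $\kappa<3/2$ it solves $H(\mu)=\kappa$, and $\psi'(\kappa)=-\mu/8$. The identity $\mu s=4\nu(\nu-1)$ gives
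$$G(\mu)-\frac{\mu H(\mu)}8=\frac12\Big\langle\frac{\nu^2}{2\nu-1}\Big\rangle .$$
This quantity lies between $G/2$ and $G$, which proves the first and third claims in (4). The third claim shows that $(\kappa\psi)'\ge0$. The bounds on $H$ follow from $\sqrt{1+\mu s}\ge\sqrt s\sqrt{1+\mu}$. As $\mu\to\infty$, we have $H\sim5/(3\sqrt\mu)$ and $\psi(H)\sim5\sqrt\mu/24$, and their product tends to $25/72$. ∎

## Appendix B. Proof of Lemma 1

Let $\mathbf x_t$ be the input in block $t$, and let $\pi_t=P+\sigma u_t$. For a vector $\hat\pi$ of nonnegative multiples of $1/L$, let $Q_{\hat\pi}$ make the outputs independent and $\mathcal N(0,1+\hat\pi_t)$ in block $t$. The log-likelihood ratio of the channel law against $Q_{\hat\pi}$ is
$$\imath_{\hat\pi}=\sum_t\Big(L\,\mathrm C(\hat\pi_t)+\frac{\|\mathbf x_t\|^2+2\mathbf x_t\cdot\mathbf Z_t-\hat\pi_t\|\mathbf Z_t\|^2}{2(1+\hat\pi_t)}\Big).$$
Suppose that $|\hat\pi_t-\pi_t|\le1/L$ and $0\le L\hat\pi_t-\|\mathbf x_t\|^2\le1+\hat\pi_t$ for all $t$. Gaussian and chi-square tail bounds give, conditionally on the inputs,
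$$\Pr\Big\{\Big|\imath_{\hat\pi}-L\sum_t\mathrm C(\pi_t)\Big|>N+A\sqrt{n\ln n}\Big\}\le\frac1n.\tag{22}$$
In both parts below, $\hat\pi$ ranges over a grid of at most $n^{2N}$ vectors.

**(a)** For each message and each block, draw an independent standard Gaussian vector $\mathbf V\in\mathbb R^L$, conditioned on
$$L-1\le\|\mathbf V\|^2\le L,\qquad\sum_{i\le k}V_i^2\le k\quad\text{for all }k\le L .$$
By the cycle lemma [15], every vector satisfying the first condition has a cyclic shift satisfying the second. The conditioning event therefore has probability at least $L^{-2}$.

Run the policy and send $\sqrt{\hat\pi_t}\,\mathbf V$ in block $t$, where $\hat\pi_t=\lfloor L\pi_t\rfloor/L$. If all $B_t\ge0$, then (1) holds at the block boundaries. By linear interpolation it also holds inside the blocks.

Use threshold decoding [16]: declare the unique message for which $\imath_{\hat\pi}>\ln M+(4N+1)\ln n$ for some grid vector $\hat\pi$. For a wrong message and a fixed $\hat\pi$, we have $\mathbb E[e^{\imath_{\hat\pi}}\mid Y^n]\le L^{2N}$. So some wrong message passes with probability at most $1/n$.

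By (5) and (22), a code of the stated size has error probability at most $\varepsilon$ on average over the codebook. Some fixed codebook does at least as well.

**(b)** We use the change of measure behind the meta-converse [17]. For each message $w$ and each arrival sequence causing no shortage, let $\pi_t=\|\mathbf x_t\|^2/L$ and $\hat\pi_t=\lceil L\pi_t\rceil/L$. Let $\mathcal D_w$ be the decoding set of $w$, and put $\gamma=\ln M-(2N+1)\ln n$. Then
$$\Pr\{Y^n\in\mathcal D_w\}\le\Pr\{\imath_{\hat\pi}>\gamma\}+e^\gamma Q_{\hat\pi}(\mathcal D_w).$$
The decoding sets are disjoint, so the last term averages to at most $1/n$ over the messages. By (5) and (22), some message satisfies $\min_tB_t\ge0$ and $\sum_th(u_t)\ge r$ with probability at least $1-\varepsilon-2/n$.

A look in block $t$ reveals $\xi_t$, whereas a policy chooses $u_t$ before seeing $\xi_t$. To remove this difference, fix a value of $\xi_1$ for which the conditional probability is at least as large. Put $\xi'_t=\xi_{t+1}$, adding one independent variable at the end. The controls of this message form a $K$-look policy for $\xi'$, and the partial sums of $\xi$ and $\xi'$ differ by at most a constant $c_0$. This proves (b). ∎
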